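# Approximate Matrix Realization of Operator-Valued Mean-Field LQ Stackelberg Games: The Minimal State Dimension and the Possible Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Eliminating the follower from a mean-field linear-quadratic Stackelberg game with random coefficients leaves the leader with operator-valued coefficients. This paper asks whether such operators can be replaced by matrices again, and how many state variables this takes. We consider games with nonnegative state costs and coercive control weights, driven by a scalar Brownian motion.

Exact replacement can fail in every state dimension. Approximate replacement, in which the control weights are kept and the costs and their gradients converge at every control, is possible in dimension $n$ if and only if $r\le 2n$. Here $r$ is a pointwise input rank, at most the number $m_1+m_2$ of control components. Responses and equilibria then converge as well. In particular, a scalar state suffices for two scalar controls. The approximating coefficients are bounded, but need not be uniformly bounded along the sequence.

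For fixed input matrices and control weights, we also describe the strong closure of the follower's response operators by three explicit conditions. When all data vary, every compact operator is a norm limit of responses in dimension $n$ if and only if $m_1+m_2\le 2n$.

## 1. Introduction

In an open-loop Stackelberg game, the leader announces a control process and the follower optimizes against it. The leader therefore acts on the state both directly and through the follower. In a linear-quadratic (LQ) game, the indirect action is described by a linear operator between the two control spaces. Yong [15] developed the stochastic theory of these games.

For a single controller, finite-dimensional Riccati equations are available when the coefficients are random and there are no mean-field terms (Tang [10]), and when there are mean-field terms and the coefficients are deterministic (Yong [16]). Xiong and Xu [13] treated both features together by extended Lagrange multipliers. Wei, Yong and Yu [12] placed such problems in a larger class with operator coefficients, for which Wei and Yong [11] recently developed a Lyapunov–Riccati theory.

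Yang, Xiong and Wang [14] brought these ideas to Stackelberg games. They substitute the follower's response into the state equation and observe that the leader then faces operators even if the original data are matrices [14, Remark 4.1]. Their numerical method, however, works with matrix-valued processes. This suggests a converse to the embeddings in [11, 12]. *Can an operator-valued game be realized by a matrix-valued one, and what is the smallest state dimension needed?*

For deterministic input–output systems, the corresponding question is answered by Kalman's realization theory [5], where the minimal dimension measures the memory of the system. Inverse LQ theory, which starts with [6], asks instead which costs make a given behavior optimal for given dynamics. It has been developed for Nash games [4], stochastic Nash games [3] and mean-field games [8]. Alvarez, Ekren, Kratsios and Yang [1] approximate a given follower's response by neural operators. To our knowledge, neither the realization question above nor the set of possible LQ responses has been studied for the model of [14].

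We find that, once both random coefficients and mean-field terms are allowed, memory places no restriction on the dimension of an approximate realization. Under the convexity assumptions of [14], with one Brownian motion, our contributions are the following.

- **Minimal dimension.** A game of input rank $r$ is a limit of $n$-dimensional matrix games with the same control weights if and only if $r\le2n$ (Theorem 3.2). Limits are taken for costs and gradients at each control, with no uniform bound on the coefficients. In this sense, the leader's induced problem is a limit of one-player matrix problems of dimension $\lceil m_2/2\rceil$, whatever the size of the original state.
- **Possible responses.** For fixed input matrices and control weights, three conditions characterize the strong closure of the response operators (Theorem 3.5). For approximating all compact operators in norm, the threshold $m_1+m_2\le2n$ is sharp even when all data vary (Theorem 3.6).
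- **Sharpness.** Exact realization can fail in every dimension (Proposition 4.1). If either the randomness or the mean-field terms are removed, no fixed dimension suffices even for some games of rank one (Proposition 4.2).

The main construction stores the drift input and the diffusion input in the same state variable, and later reads both through its mean. It uses the Itô correction of a fast auxiliary process. The general idea of creating new directions by fast oscillation is classical; see Kurzweil and Jarník [17]. Two of our conditions on responses are the symmetry and firm nonexpansiveness of linear proximal maps [9], and their sufficiency uses Krein's extension theorem [7]. The conclusion is similar in spirit to Debreu's theorem on aggregate excess demand [2].

Section 2 sets up the model and the two problems. Section 3 solves them. Section 4 discusses sharpness and a financial example, and Section 5 concludes. The proofs are in the appendices.

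## 2. Model and Preliminaries

### 2.1. Model

Let $W$ be a one-dimensional Brownian motion on $[0,T]$ with augmented natural filtration $\mathbb F$. Write $L^2_{\mathbb F}(\mathbb R^k)$ for the Hilbert space of square-integrable progressively measurable processes. A bar over a state or a control denotes its expectation.

The follower ($i=1$) and the leader ($i=2$) choose $u_i\in\mathcal U_i=L^2_{\mathbb F}(\mathbb R^{m_i})$, where $m_i\ge1$. Put $\mathcal U=\mathcal U_1\times\mathcal U_2$. A *matrix game of dimension $n\ge1$* has the $\mathbb R^n$-valued state

$$
\begin{aligned}
dX={}&(A_1X+A_2\bar X+B_1u_1+B_2u_2+b)\,dt\\
&+(C_1X+C_2\bar X+D_1u_1+D_2u_2+\sigma)\,dW,\qquad X(0)=x\in\mathbb R^n,
\end{aligned}\tag{2.1}
$$

and the costs

$$
J_i(u)=\langle\mathcal R_iu_i,u_i\rangle+\mathbb E\Big\{\int_0^T\big[\langle Q_iX,X\rangle+\langle\bar Q_i\bar X,\bar X\rangle\big]dt+\langle G_iX(T),X(T)\rangle\Big\},\tag{2.2}
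$$

where $\mathcal R_iu_i=R_iu_i+\mathbb E[\bar R_i]\bar u_i$. The data satisfy (H1) and (H2) below.

More generally, a *quadratic game* is a pair of costs

$$
J_i(u)=\langle\mathcal R_iu_i,u_i\rangle+\|\mathcal L_iu+w_i\|^2,\qquad i=1,2,\tag{2.3}
$$

with control weights as in (H2). Here $\mathcal L_i$ is a bounded linear map from $\mathcal U$ to a separable Hilbert space $\mathcal Y_i$, and $w_i\in\mathcal Y_i$.

Every operator-valued game of [14] has this form. Indeed, its state is a bounded affine function of $u$ [14, Lemma 2.1], so we can take

$$
\mathcal L_iu+w_i=\big(Q_i^{1/2}X,\ \bar Q_i^{1/2}\bar X,\ G_i^{1/2}X(T)\big).
$$

No causality or locality in time is required in (2.3). This matters for the leader's induced problem, since a follower may react before the announced control is applied.

Expand the last term of (2.3) as

$$
\langle H_iu,u\rangle+2\langle l_i,u\rangle+c_i,\qquad H_i=\mathcal L_i^*\mathcal L_i .\tag{2.4}
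$$

A sequence of games *converges* to a game if they all have the same control weights and, for $i=1,2$,

$$
H_i^k\to H_i\ \text{strongly},\qquad l_i^k\to l_i\ \text{in }\mathcal U,\qquad c_i^k\to c_i .
$$

For games with the same control weights, this says exactly that both costs and their gradients converge at every $u\in\mathcal U$.

The follower's optimal control is affine in $u_2$. We call its linear part $\mathcal M:\mathcal U_2\to\mathcal U_1$ the *response operator*. It is denoted by $\mathcal M_{1,2}$ in [14]. We study two matrix realization problems.

**Problem (MR-G).** Given a quadratic game, find all $n$ for which it is a limit of matrix games of dimension $n$.

**Problem (MR-F).** Describe the limits of the response operators of matrix games of dimension $n$.

### 2.2. Preliminaries

We use the matrix versions of the assumptions in [14].

**(H1)** The matrix processes $A_i,B_i,C_i,D_i$ are bounded and progressively measurable, and $b,\sigma\in L^2_{\mathbb F}(\mathbb R^n)$.

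**(H2)** The weights $Q_i,\bar Q_i,R_i,\bar R_i$ are progressively measurable and $G_i$ is $\mathcal F_T$-measurable. All are bounded, symmetric and nonnegative. Moreover, $\bar Q_i,R_i,\bar R_i\ge\delta I$ for some $\delta>0$, which may depend on the game.

**Lemma 2.1.** *Every quadratic game has a unique follower response to each $u_2$ and a unique Stackelberg equilibrium. If a sequence of games converges, then the responses to each $u_2$, the equilibria and the equilibrium costs converge to those of the limit.*

We write $a\otimes a'$ for the operator $v\mapsto\langle a',v\rangle a$, and $e_1,e_2,\dots$ for Euclidean unit vectors. Set

$$
\mathcal V=L^2_{\mathbb F}(\mathbb R^{2n}),\qquad \Gamma_i=\begin{pmatrix}B_i\\D_i\end{pmatrix},\qquad \Gamma u=\Gamma_1u_1+\Gamma_2u_2 .
$$

For $f=(f_0,f_1)\in\mathcal V$, let $X^f$ solve

$$
dX=(A_1X+A_2\bar X+f_0)\,dt+(C_1X+C_2\bar X+f_1)\,dW,\qquad X(0)=0 .
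$$

The standard estimate $\mathbb E\sup_t|X^f(t)|^2\le K\|f\|^2$ holds [13, Theorem 3.1]. Hence the state cost in (2.2), evaluated at $X^f$, equals $\langle\mathcal H_if,f\rangle$ for a bounded nonnegative operator $\mathcal H_i$ on $\mathcal V$. For a matrix game,

$$
H_i=\Gamma^*\mathcal H_i\Gamma,\qquad \mathcal M=-(\mathcal R_1+\Gamma_1^*\mathcal H_1\Gamma_1)^{-1}\Gamma_1^*\mathcal H_1\Gamma_2 .\tag{2.5}
$$

## 3. Theory of the Problem (MR-G) and the Problem (MR-F)

### 3.1. Solving the Problem (MR-G)

We first show that the two operators $\mathcal H_i$ can be prescribed almost freely. The proofs for this subsection are in Appendix A.

**Theorem 3.1.** *Let $\mathcal K_1,\mathcal K_2$ be nonnegative compact operators on $\mathcal V$, and let $\varepsilon>0$. There are $n$-dimensional state coefficients and state weights satisfying (H1) and (H2) such that*

$$
\|\mathcal H_i-\mathcal K_i\|<\varepsilon,\qquad i=1,2 .
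$$

*One can take $C_2=Q_i=G_i=0$, with $A_2,\bar Q_1,\bar Q_2$ deterministic scalar functions times the identity.*

The forcing $f$ has $2n$ components, while the state has only $n$. This is the source of the factor two below.

For a quadratic game, let $\mathcal W\subset\mathcal U$ be the closed span of the ranges of $\mathcal L_1^*$ and $\mathcal L_2^*$. The *input rank* $r$ is the largest number of processes in $\mathcal W$ whose values in $\mathbb R^{m_1+m_2}$ are linearly independent on a set of positive $dt\otimes d\mathbb P$ measure. Thus $r\le m_1+m_2$.

**Theorem 3.2.** *A quadratic game of input rank $r$ is a limit of matrix games of dimension $n$, in the sense of Section 2.1, if and only if*

$$
r\le 2n .
$$

*If this holds and $\mathcal L_1,\mathcal L_2$ are compact, the approximating costs can be chosen to converge uniformly on bounded sets.*

**Corollary 3.3.** *Consider an operator-valued game of [14], of any state dimension. With limits as in Section 2.1, the following hold.*

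1. *The game is a limit of matrix games of dimension $\lceil(m_1+m_2)/2\rceil$, and their equilibria converge to its equilibrium.*
2. *The leader's induced problem is a limit of one-player matrix problems of dimension $\lceil m_2/2\rceil$, and their optimal controls converge to the leader's Stackelberg control.*

**Remark 3.4.** The coefficients in our construction grow as the error decreases. The theorem describes the closure of the model class, and we make no claim of numerical efficiency.

### 3.2. Solving the Problem (MR-F)

Fix $n$, the input matrices $\Gamma_1,\Gamma_2$ and the weights $R_1,\bar R_1$. Let $\mathfrak M$ be the set of response operators obtained as the remaining data range over (H1) and (H2). Define

$$
[u,v]=\langle\mathcal R_1u,v\rangle,\qquad \mathcal N=\{(v_1,v_2)\in\mathcal U:\Gamma_1v_1+\Gamma_2v_2=0\}.
$$

A pair belongs to $\mathcal N$ when the follower's control $v_1$ exactly offsets the leader's control $v_2$. For a bounded linear operator $\mathcal K:\mathcal U_2\to\mathcal U_1$, consider the following conditions.

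- **(S1)** $[\mathcal Kv_2,v_1']=[v_1,\mathcal Kv_2']$ for all $v,v'\in\mathcal N$.
- **(S2)** $[\mathcal Kv_2,\mathcal Kv_2]\le[\mathcal Kv_2,v_1]$ for all $v\in\mathcal N$.
- **(S3)** $[\mathcal Ku_2,v_1]=0$ for all $u_2\in\mathcal U_2$ whenever $\Gamma_1v_1=0$.

Condition (S1) is a symmetry on the directions that the players share. Condition (S2) places the response in the ball whose diameter joins inaction to full offsetting. Condition (S3) says that the follower spends nothing on controls that have no effect. The proofs for this subsection are in Appendix B.

**Theorem 3.5.** *A bounded operator $\mathcal K$ belongs to the closure of $\mathfrak M$ in the strong operator topology if and only if it satisfies (S1)–(S3). A compact operator belongs to the norm closure of $\mathfrak M$ if and only if it satisfies (S1)–(S3).*

If $\Gamma(t,\omega)$ is injective almost everywhere, then $\mathcal N=\{0\}$ and the conditions are empty. Any prescribed responses to finitely many linearly independent leader controls can then be matched with arbitrary accuracy. In that case, extrapolation beyond the span of the exploratory controls, as in the learning stage of [14], must use information about the state coefficients beyond (H1) and (H2).

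If $m_1+m_2>2n$, then $\mathcal N\ne\{0\}$. One might try to avoid (S1) and (S2) by letting the input matrices and control weights oscillate along the approximating sequence. In operator norm this is impossible.

**Theorem 3.6.** *Fix $n,m_1,m_2$, and let all data range over (H1) and (H2).*

1. *If $m_1+m_2\le2n$, every compact operator from $\mathcal U_2$ to $\mathcal U_1$ is a norm limit of response operators.*
2. *If $m_1+m_2>2n$, there is a finite-rank operator $\mathcal K$ with $\|\mathcal K\|=1$ such that every response operator satisfies*

$$
\|\mathcal M-\mathcal K\|\ge\frac1{5\sqrt{m_1m_2}} .
$$

## 4. Sharpness and a Financial Example

### 4.1. Sharpness

The limit in Corollary 3.3(2) cannot be replaced by equality, or even by uniform convergence on bounded sets.

**Proposition 4.1.** *Let $T=2$ and $n=m_1=m_2=1$. Consider the game*

$$
dX=(\mathbf 1_{[0,1]}u_1+\mathbf 1_{(1,2]}u_2)\,dt,\qquad X(0)=0,
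$$

*with $Q_i=0$ and $\bar Q_i=R_i=\bar R_i=G_i=1$. Write the leader's induced cost as $\langle\tilde Hu_2,u_2\rangle$. Let $\langle H'u_2,u_2\rangle$ be the full quadratic part of the cost of any one-player matrix problem with a scalar control, in any state dimension and with any weights satisfying (H2). Then $\|\tilde H-H'\|\ge3/8$.*

The reason is that the leader's cost depends on how early the follower learns a future action. A one-player matrix problem asymptotically assigns the same cost to early and late news.

Both features of the model are needed in Theorem 3.2.

**Proposition 4.2.** *There is a quadratic game with $m_1=m_2=1$, input rank one and compact $\mathcal L_i$ that, for every $n$, is not a limit of $n$-dimensional matrix games of either of these types:*

1. *games with deterministic coefficients and weights;*
2. *games with $A_2=C_2=\bar Q_1=0$, the lower bound on $\bar Q_1$ in (H2) being waived.*

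### 4.2. The portfolio game

The portfolio game in [14, Section 4.2.5] has a two-dimensional state, scalar controls and $B_i=\ell_i(1,-\rho_i)^\top$. Fix the initial state and the constants $\ell_i>0$. By Corollary 3.3, this game is a limit of games with a scalar state.

Now keep its input matrices and control weights, and let the state coefficients and state weights vary. For the values $\rho_1=0.9$ and $\rho_2=0.8$ used there, $B_1$ and $B_2$ are linearly independent. By Theorem 3.5, the responses are strongly dense in the space of all bounded operators.

If instead $\rho_1=\rho_2$ and $D_1=D_2=0$, the strong closure is exactly

$$
\{-(\ell_2/\ell_1)S:\ S\text{ self-adjoint and }0\le S\le I\text{ for }[\cdot,\cdot]\}.
$$

Thus the restrictions on the investor's response in this case disappear as soon as the two cash-offset ratios differ.

## 5. Conclusion

Under the assumptions of Section 2, the leader's induced problem need not be a matrix problem, but it is always a limit of matrix problems. For a game of input rank $r\ge1$, the smallest state dimension of an approximate realization is $\lceil r/2\rceil$. For fixed input matrices and control weights, (S1)–(S3) are the only restrictions on responses that survive strong limits. We have not determined how large the coefficients must be for a given accuracy.

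## Appendix A. The Proofs for Problem (MR-G)

**The Proof of Lemma 2.1.** Use superscripts $1,2$ for blocks with respect to $\mathcal U_1\times\mathcal U_2$. The follower minimizes a coercive quadratic functional. The minimizer is $\mathcal Mu_2+\mu$, where

$$
\mathcal M=-(\mathcal R_1+H_1^{11})^{-1}H_1^{12},\qquad \mu=-(\mathcal R_1+H_1^{11})^{-1}l_1^1 .\tag{A.1}
$$

Put $\mathcal Pu_2=(\mathcal Mu_2,u_2)$. The leader's problem is also coercive, with minimizer

$$
\tilde u_2=-(\mathcal R_2+\mathcal P^*H_2\mathcal P)^{-1}\mathcal P^*\big(H_2(\mu,0)+l_2\big).
$$

Strongly convergent sequences of operators are bounded. Their convergence is preserved by products, and by inversion of self-adjoint operators with a common positive lower bound. Hence both $\mathcal M$ and $\mathcal M^*=-H_1^{21}(\mathcal R_1+H_1^{11})^{-1}$ converge strongly along a convergent sequence of games. The assertions now follow from the displayed formulas and (2.4). ∎

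**The Proof of Theorem 3.1.** By the spectral theorem, we may assume that

$$
\mathcal K_i=\sum_{j\in\Lambda_i}g_j\otimes g_j
$$

for disjoint finite index sets $\Lambda_1,\Lambda_2$. By density, we may also assume that each $g_j=(y_j,z_j)$ is a finite sum of processes $\chi(t)\eta$, where $\chi\in C_c^\infty(t_0,T)$ and $\eta$ is bounded and $\mathcal F_{t_0}$-measurable.

The $\mathbb R^n$-valued processes $y_j,z_j$ then have smooth paths and bounded adapted derivatives. They vanish at $0$, and on $[\tau,T]$ for some common $\tau<T$. Fix $\varepsilon_1>0$. All coefficients not specified below are zero.

*Step 1: a small process with unit quadratic variation rate.* For $\kappa\ge1$, let

$$
dV=-\kappa\tanh(\kappa V)\,dt+dW,\qquad V(0)=0 .
$$

The drift is bounded and Lipschitz, so $V$ is adapted and has all exponential moments. By Itô's formula, $M(t)=\mathbb E\cosh(\kappa V(t))$ satisfies

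$$
M'=\kappa^2\,\mathbb E\Big[\frac1{\cosh(\kappa V)}-\frac12\cosh(\kappa V)\Big]\le\kappa^2\Big(1-\frac M2\Big).
$$

Thus $M\le2$. Since $\cosh a\ge1+a^4/24$, we obtain

$$
\sup_t\mathbb E\,V(t)^4\le24\kappa^{-4}.\tag{A.2}
$$

*Step 2: storing both inputs.* Set

$$
C_1=\kappa\tanh(\kappa V)\mathbf 1_{[0,\tau]}I,\qquad Z_j=z_j-2\dot y_jV,
$$

$$
Y_j(t)=\int_0^tZ_j\,dV-\mathbb E\int_0^\tau Z_j\,dV .
$$

Using $d(V^2)=2V\,dV+dt$ and integrating by parts gives

$$
\int_0^tZ_j\,dV=y_j(t)+z_j(t)V(t)-\dot y_j(t)V(t)^2-\int_0^t(\dot z_jV-\ddot y_jV^2)\,dt' .
$$

By (A.2) and $y_j(\tau)=0$, it follows that $(Y_j,Z_j)\to g_j$ in $\mathcal V$ as $\kappa\to\infty$. Fix $\kappa$ so that all these errors are at most $\varepsilon_1$.

We have $dY_j=-C_1Z_j\,dt+Z_j\,dW$, and $Y_j$ is constant in time and has mean zero on $[\tau,T]$. Let $s\in[\tau,T]$, and suppose that $A_1=A_2=0$ on $[0,s]$. In Itô's formula for $\langle Y_j,X^f\rangle$, the drift terms containing $C_1$ cancel. Hence

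$$
\mathbb E\langle Y_j(\tau),X^f(s)\rangle=\mathbb E\int_0^s\big[\langle Y_j,f_0\rangle+\langle Z_j,f_1\rangle\big]dt .
$$

Moreover, $\|X^f(s)\|_{L^2}\le K\|f\|$, where $K$ depends only on $\kappa$ and $T$. Choose bounded $\mathcal F_\tau$-measurable vectors $\xi_j$ with mean zero that lie within $\varepsilon_1/K$ of $Y_j(\tau)$ in $L^2$. Since $g_j$ vanishes after $\tau$,

$$
\big|\mathbb E\langle\xi_j,X^f(s)\rangle-\langle g_j,f\rangle\big|\le2\varepsilon_1\|f\|\tag{A.3}
$$

for every such $s$ and every $f\in\mathcal V$.

*Step 3: reading through the mean.* Choose functions $\phi_j\in C_c^\infty(0,1)$ with disjoint supports and $\int\phi_j^2=1$. Fix $\theta>0$ such that the matrix $\theta\sum_j\phi_je_1\xi_j^\top$ always has norm at most $1/2$. Then choose $\lambda$ large and $h>0$ small so that

$$
s:=T-2h>\tau,\qquad Ke^{-\lambda}+3\sqrt{2h}\le\theta\varepsilon_1 .\tag{A.4}
$$

Put $\phi_j^h(t)=\phi_j((t-T+h)/h)$ and $\Phi(t)=I+\theta\sum_j\phi_j^h(t)e_1\xi_j^\top$. Define

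$$
A_2=-\frac\lambda h\mathbf 1_{(s,T-h]}I,\qquad A_1=\dot\Phi\,\Phi^{-1}\mathbf 1_{(T-h,T]} .
$$

These coefficients satisfy (H1), and their values are $\mathcal F_\tau$-measurable. On $[s,T]$, the process $\hat X(t)=\mathbb E[X^f(t)\mid\mathcal F_s]$ therefore solves

$$
\frac{d}{dt}\hat X=A_1\hat X+A_2\mathbb E\hat X+\mathbb E[f_0\mid\mathcal F_s].
$$

On $(s,T-h]$, the homogeneous equation damps the mean and leaves the centered part unchanged, so its propagator is an $L^2$ contraction. On $(T-h,T]$, the propagator is $\Phi(t)\Phi(t')^{-1}$, which has norm at most $3$. Thus, for $t\in[T-h,T]$,

$$
\Big\|\hat X(t)-\Phi(t)\big[X^f(s)-(1-e^{-\lambda})\bar X^f(s)\big]\Big\|_{L^2}\le3\sqrt{2h}\,\|f\| .
$$

Take expectations, and use $\mathbb E\xi_j=0$ and (A.4). This gives

$$
\Big|\theta^{-1}\bar X^f(t)-\sum_j\phi_j^h(t)\,\mathbb E\langle\xi_j,X^f(s)\rangle\,e_1\Big|\le\varepsilon_1\|f\| .\tag{A.5}
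$$

*Step 4: the weights.* Let $S_j$ be the support of $\phi_j^h$. By (A.3) and (A.5),

$$
\bigg|\Big(\frac1{\theta^2h}\int_{S_j}|\bar X^f|^2dt\Big)^{1/2}-|\langle g_j,f\rangle|\bigg|\le3\varepsilon_1\|f\| .
$$

With $\bar Q_i=(\theta^2h)^{-1}\sum_{j\in\Lambda_i}\mathbf 1_{S_j}I$, we obtain

$$
\|\mathcal H_i-\mathcal K_i\|\le\sum_{j\in\Lambda_i}3\varepsilon_1(2\|g_j\|+3\varepsilon_1).
$$

This is less than $\varepsilon$ for small $\varepsilon_1$. Finally, adding a sufficiently small $\delta I$ to $\bar Q_i$ preserves the strict inequality and gives (H2). ∎

**The Proof of Theorem 3.2.** *Necessity.* Let matrix games of dimension $n$, with input matrices $\Gamma^k$, converge to the given game. By (2.5), a process of the form $H_1^ku+H_2^ku'$ takes its values in the range of $\Gamma^k(t,\omega)^\top$. This range has dimension at most $2n$. So the pointwise Gram determinant of any $2n+1$ such processes vanishes almost everywhere.

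This property survives $L^2$ limits, by passing to almost everywhere convergent subsequences. It therefore holds for processes of the form $H_1u+H_2u'$. These are dense in $\mathcal W$, because the ranges of $\mathcal L_i^*\mathcal L_i$ and $\mathcal L_i^*$ have the same closure. Hence $r\le2n$.

*Sufficiency.* Take a dense sequence in $\mathcal W$. For almost every $(t,\omega)$, its values span a space of dimension at most $r\le2n$. Pointwise Gram–Schmidt orthogonalization gives a progressively measurable $2n\times(m_1+m_2)$ matrix $\Gamma$ whose nonzero rows form an orthonormal basis of that space. Then $\|\Gamma\|\le1$ and $\Gamma^*\Gamma\mathcal L_i^*=\mathcal L_i^*$.

Let $(\zeta_{ij})_j$ be an orthonormal basis of $\mathcal Y_i$, followed by zeros if it is finite. Put $g_{ij}=\Gamma\mathcal L_i^*\zeta_{ij}$ and $d_{ij}=\langle w_i,\zeta_{ij}\rangle$. Then

$$
\|\mathcal L_iu+w_i\|^2=\sum_j\big(\langle g_{ij},\Gamma u\rangle+d_{ij}\big)^2 .
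$$

The games obtained by keeping the terms with $j\le k$ converge to the given game. If $\mathcal L_i$ is compact, their operators $H_i$ converge in norm.

Fix $k$. Since $\mathcal V$ is infinite-dimensional, we can replace the $2k$ vectors $g_{ij}$, $j\le k$, by linearly independent vectors $\hat g_{ij}$ so close to them that each coefficient in (2.4) changes by at most $1/k$ in norm. By independence, there is $f^0\in\mathcal V$ with $\langle\hat g_{ij},f^0\rangle=d_{ij}$ for all these indices. The modified sums equal

$$
\langle\mathcal K_i(\Gamma u+f^0),\Gamma u+f^0\rangle,\qquad \mathcal K_i=\sum_{j\le k}\hat g_{ij}\otimes\hat g_{ij}.
$$

Apply Theorem 3.1 with $\varepsilon=k^{-1}(1+\|f^0\|)^{-2}$. Use the input matrix $\Gamma$, the given control weights, $x=0$ and $(b,\sigma)=f^0$. The resulting matrix game has state costs $\langle\mathcal H_i(\Gamma u+f^0),\Gamma u+f^0\rangle$. Its coefficients in (2.4) are within $2/k$ in norm of those of the truncated game. Letting $k\to\infty$ proves both assertions. ∎

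**The Proof of Corollary 3.3.** The first part follows from $r\le m_1+m_2$, Theorem 3.2 and Lemma 2.1. For the second part, the leader's induced cost is

$$
\langle\mathcal R_2u_2,u_2\rangle+\|\mathcal L_2(\mathcal Mu_2+\mu,u_2)+w_2\|^2 .
$$

Pair it with the follower cost $\langle\mathcal R_1u_1,u_1\rangle$. This quadratic game has $\mathcal W\subset\{0\}\times\mathcal U_2$, so its input rank is at most $m_2$. The construction above gives $\Gamma_1=0$. The approximating games are therefore one-player problems for the leader, and Lemma 2.1 applies. ∎

## Appendix B. The Proofs for Problem (MR-F)

We use Krein's theorem [7]: *a symmetric linear operator of norm at most one, defined on a subspace of a Hilbert space and taking values in that Hilbert space, has a self-adjoint extension of norm at most one to the whole space.* The real case follows from the complex case by averaging an extension with its conjugate.

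**The Proof of Theorem 3.5.** *Necessity.* By (2.5), the response $w=\mathcal Mu_2$ satisfies

$$
[w,\varphi]=-\langle\mathcal H_1(\Gamma_1w+\Gamma_2u_2),\Gamma_1\varphi\rangle\qquad\text{for all }\varphi\in\mathcal U_1 .
$$

This gives (S3). For $v,v'\in\mathcal N$, put $w=\mathcal Mv_2$ and $w'=\mathcal Mv_2'$, and take $\varphi=v_1'-w'$. Then

$$
[w,v_1']-[w,w']=\langle\mathcal H_1\Gamma_1(v_1-w),\Gamma_1(v_1'-w')\rangle .
$$

The right side is a symmetric nonnegative form in $(v,v')$, which gives (S1) and (S2). All three conditions are closed in the strong operator topology.

*Sufficiency.* In the rest of this proof, $\mathcal U_1$ carries the equivalent inner product $[\cdot,\cdot]$. Norms, adjoints and orthogonality in $\mathcal U_1$ and $\mathcal U$ are understood accordingly. Let $\overline{\mathfrak M}$ denote the norm closure.

*Step 1: finite-rank responses.* Let $\psi_j=(\psi_j^1,\psi_j^2)\in\mathcal N^\perp$ for $j\le N$. We claim that

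$$
\Big\|\sum_j\psi_j^1\otimes\psi_j^1\Big\|<1\quad\Longrightarrow\quad-\sum_j\psi_j^1\otimes\psi_j^2\in\overline{\mathfrak M}.\tag{B.1}
$$

Define $E=(E_1,E_2):\mathcal U\to\mathbb R^N$ by $Eu=(\langle\psi_j,u\rangle)_j$. Since $\|E_1\|<1$, the matrix $\Sigma=(I-E_1E_1^*)^{-1}$ is positive definite. The minimizer over $u_1$ of

$$
[u_1,u_1]+\langle\Sigma Eu,Eu\rangle
$$

is $u_1=-E_1^*E_2u_2$. Indeed, this choice gives $Eu=\Sigma^{-1}E_2u_2$, and hence $u_1+E_1^*\Sigma Eu=0$.

The range of $\Gamma^*$ is dense in $\mathcal N^\perp$. So the form $\langle\Sigma Eu,Eu\rangle$ is a norm limit of forms $\langle\mathcal K_1\Gamma u,\Gamma u\rangle$ with $\mathcal K_1$ nonnegative and of finite rank. By Theorem 3.1, it is also a norm limit of forms $\langle\mathcal H_1\Gamma u,\Gamma u\rangle$. The response (A.1) depends continuously on the form, which proves (B.1).

*Step 2: extension.* Let $\mathcal K$ satisfy (S1)–(S3). By (S2), the rule

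$$
S_0v_1=\mathcal Kv_2,\qquad (v_1,v_2)\in\mathcal N,
$$

is a well-defined linear operator with $\|2S_0v_1-v_1\|\le\|v_1\|$. By (S1), it is symmetric. Krein's theorem, applied to $2S_0-I$, gives a self-adjoint extension $S$ of $S_0$ with $0\le S\le I$. Since $Sv_1=\mathcal Kv_2$ on $\mathcal N$,

$$
(Sw,-\mathcal K^*w)\in\mathcal N^\perp\qquad\text{for all }w\in\mathcal U_1 .\tag{B.2}
$$

Let $\mathcal N_1=\{v_1:\Gamma_1v_1=0\}$, and note that $\mathcal N_1\subset\ker S$. Let $\Pi$ be the orthogonal projection onto $\ker S\cap\mathcal N_1^\perp$.

*Step 3: approximation.* Let $(\varphi_j)$ be an orthonormal basis of $\mathcal U_1$, and let $P_k$ project onto its first $k$ elements. Fix $k$ and $\rho>0$. We apply (B.1) to the union of two families of vectors.

The first family consists of the vectors (B.2) with $w=(S+\rho)^{-1/2}\varphi_j$ for $j\le k$. Its contribution to $\sum\psi_j^1\otimes\psi_j^1$ is at most

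$$
S^2(S+\rho)^{-1}\le(1+\rho)^{-1}I .
$$

Its contribution to $-\sum\psi_j^1\otimes\psi_j^2$ is $S(S+\rho)^{-1/2}P_k(S+\rho)^{-1/2}\mathcal K$.

For the second family, put $a_j=\Pi\varphi_j$. By (B.2), $(0,\mathcal K^*a_j)\in\mathcal N^\perp$. The first components of elements of $\mathcal N^\perp$ are dense in $\mathcal N_1^\perp$, because $v_1$ is orthogonal to all of them exactly when $(v_1,0)\in\mathcal N$. So we can choose $(p_j,q_j)\in\mathcal N^\perp$ with $p_j$ as close to $a_j$ as we wish. For $\eta>0$, take the vectors

$$
\eta(p_j,q_j)-\eta^{-1}(0,\mathcal K^*a_j),\qquad j\le k .
$$

They contribute $O(\eta^2)$ to $\sum\psi_j^1\otimes\psi_j^1$. They contribute $\sum_jp_j\otimes\mathcal K^*a_j+O(\eta^2)$ to $-\sum\psi_j^1\otimes\psi_j^2$.

The hypothesis of (B.1) holds for small $\eta$. Letting $\eta\to0$ and then $p_j\to a_j$ shows that

$$
\big[S(S+\rho)^{-1/2}P_k(S+\rho)^{-1/2}+\Pi P_k\Pi\big]\mathcal K\in\overline{\mathfrak M}.
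$$

As $k\to\infty$, the bracket converges strongly to $S(S+\rho)^{-1}+\Pi$. As $\rho\to0$, this converges strongly to the projection onto $\mathcal N_1^\perp$, which fixes the range of $\mathcal K$ by (S3). Thus $\mathcal K$ lies in the strong closure of $\mathfrak M$. If $\mathcal K$ is compact, both limits hold in norm after composition with $\mathcal K$. ∎

**The Proof of Theorem 3.6.** For the first part, choose a constant injective $\Gamma$ and apply Theorem 3.5. Now suppose that $m_1+m_2>2n$. All norms below are the original ones.

*Step 1: the target operator.* Put $P=32(m_1+1)$ and $h=T/3$. Let $I_1=[h,2h)$ and $I_2=[2h,T]$. Choose independent symmetric $\mathcal F_h$-measurable signs $\epsilon_\alpha$, indexed by the triples $\alpha=(i,j,l)$ with $i\le m_1$, $j\le m_2$ and $l\le P$. The operator

$$
K_0=\sum_\alpha(\epsilon_\alpha e_i)\otimes(\epsilon_\alpha e_j):L^2(\Omega;\mathbb R^{m_2})\to L^2(\Omega;\mathbb R^{m_1})
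$$

is a partial isometry of rank $m_1m_2P$. Define

$$
(\mathcal Ku)(t)=\frac{\mathbf 1_{I_1}(t)}h\int_{I_2}K_0u(s)\,ds+\frac{\mathbf 1_{I_2}(t)}h\int_{I_1}K_0u(s)\,ds .
$$

This operator has finite rank and norm one. Suppose that a response operator satisfies $\|\mathcal M-\mathcal K\|<\varepsilon$.

*Step 2: a shared direction.* By (2.5), $\mathcal M$ depends continuously on $\Gamma$ in the supremum norm. We may therefore assume that $\Gamma$ takes finitely many values, each with all its $2n\times2n$ minors nonzero.

Select $2n+1$ columns, including at least one from each player. A nontrivial linear relation among them has no zero coefficient. This gives progressively measurable processes $\gamma_1,\gamma_2$, taking finitely many values, such that

$$
\Gamma_1\gamma_1+\Gamma_2\gamma_2=0,\qquad\gamma_1\ne0,\qquad|\gamma_2|=1 .
$$

Write $R_1\gamma_1=\nu p$, where $|p|=1$ and the positive scalar process $\nu$ is bounded and bounded away from zero. By (S1) and (S2), the form

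$$
\beta(v,v')=[\gamma_1v,\mathcal M(\gamma_2v')]
$$

on $L^2_{\mathbb F}(\mathbb R)$ is symmetric and nonnegative. Call $v$ *centered* if $\mathbb E[\gamma_1(t)v(t)]=0$ for almost every $t$. For centered $v$, the term containing $\bar R_1$ vanishes, so

$$
\beta(v,v')=\langle\nu pv,\mathcal M(\gamma_2v')\rangle .
$$

*Step 3: an upper bound.* Choose a median of $\nu$ on each of $I_1\times\Omega$ and $I_2\times\Omega$. The two intervals play symmetric roles, so we may assume that the larger median, $\nu_0$, belongs to $I_1$. The sets

$$
F=\{\nu\ge\nu_0\}\cap(I_1\times\Omega),\qquad F'=\{\nu\le\nu_0\}\cap(I_2\times\Omega)
$$

both have measure at least $h/2$.

Let $v$ and $v'$ be centered and supported in $F$ and $F'$, respectively. Since $\mathcal K$ exchanges the two intervals,

$$
\beta(v,v)\le\varepsilon\|\nu v\|\|v\|\le\varepsilon\nu_0^{-1}\|\nu v\|^2,\qquad \beta(v',v')\le\varepsilon\nu_0\|v'\|^2 .
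$$

The Cauchy–Schwarz inequality for $\beta$ gives $|\beta(v,v')|\le\varepsilon\|\nu v\|\|v'\|$. Therefore

$$
|\langle\nu pv,\mathcal K(\gamma_2v')\rangle|\le2\varepsilon\|\nu v\|\|v'\| .\tag{B.3}
$$

Put $\hat p=\mathbf 1_Fp$ and $\hat q=\mathbf 1_{F'}\gamma_2$. In $L^2(\Omega,\mathcal F_t)$, let $\Pi_t$ project onto the orthogonal complement of the $m_1$ components of $(\mathbf 1_F\nu^{-1}\gamma_1)(t)$. Define $\Pi'_t$ in the same way using $\mathbf 1_{F'}\gamma_1$. Acting at each time, these give orthogonal projections $\Pi,\Pi'$ on $L^2_{\mathbb F}(\mathbb R)$.

For all $w,w'$, the processes $v=\mathbf 1_F\nu^{-1}\Pi w$ and $v'=\mathbf 1_{F'}\Pi'w'$ are centered. So (B.3) shows that $\mathcal T=\Pi\hat p^\top\mathcal K\hat q\,\Pi'$ has norm at most $2\varepsilon$. Its rank is at most $m_1m_2P$. Its Hilbert–Schmidt norm therefore satisfies

$$
\|\mathcal T\|_{HS}^2\le4\varepsilon^2m_1m_2P .\tag{B.4}
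$$

*Step 4: a lower bound.* For $t\in I_1$ and $s\in I_2$, the operator $\mathcal T_{ts}=\hat p(t)^\top K_0\hat q(s)$ is a contraction, and

$$
\|\mathcal T_{ts}\|_{HS}^2=\sum_{\alpha,\alpha'}\mathbb E[\epsilon_\alpha\epsilon_{\alpha'}\hat p_i(t)\hat p_{i'}(t)]\;\mathbb E[\epsilon_\alpha\epsilon_{\alpha'}\hat q_j(s)\hat q_{j'}(s)] .
$$

The terms with $\alpha=\alpha'$ sum to $P\,\mathbb E|\hat p(t)|^2\,\mathbb E|\hat q(s)|^2$. For $\alpha\ne\alpha'$, the products $\epsilon_\alpha\epsilon_{\alpha'}$ run through an orthonormal system, each member occurring twice. Bessel's inequality, applied for each fixed pair $(i,i')$, gives

$$
\sum_{\alpha\ne\alpha'}\big(\mathbb E[\epsilon_\alpha\epsilon_{\alpha'}\hat p_i\hat p_{i'}]\big)^2\le2\sum_{i,i'}\mathbb E[\hat p_i^2\hat p_{i'}^2]\le2 .
$$

The same bound holds for $\hat q$. By Cauchy–Schwarz, the sum of the off-diagonal terms has absolute value at most $2$.

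Composing a contraction with a projection of codimension at most $m_1$ lowers its squared Hilbert–Schmidt norm by at most $m_1$. Since $F$ and $F'$ have measure at least $h/2$, we conclude that

$$
\|\mathcal T\|_{HS}^2=\frac1{h^2}\int_{I_1}\!\int_{I_2}\|\Pi_t\mathcal T_{ts}\Pi'_s\|_{HS}^2\,ds\,dt\ge\frac P4-2-2m_1=\frac{3P}{16}.
$$

Together with (B.4), this gives

$$
\varepsilon\ge\frac{\sqrt3}{8\sqrt{m_1m_2}}>\frac1{5\sqrt{m_1m_2}} .
$$

As $\varepsilon>\|\mathcal M-\mathcal K\|$ was arbitrary, the second part follows. ∎

## Appendix C. The Proofs of Propositions 4.1 and 4.2

**The Proof of Proposition 4.1.** Let $\epsilon$ be the sign of the increment of $W$ over a subinterval of $[0,1]$. Then $\epsilon=\int_0^1z\,dW$, where $z$ is supported in that subinterval and $\mathbb E\int z^2ds=1$. Consider the unit vector $u_2=\epsilon\mathbf 1_{(1,2]}$ of $\mathcal U_2$, and set

$$
u_1(t)=-\mathbf 1_{[0,1]}(t)\int_0^t\frac{z(s)}{2-s}\,dW(s).
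$$

The state and both controls have mean zero, and

$$
X(2)=\int_0^1\frac{z(s)}{2-s}\,dW(s).
$$

Thus $u_1(t)=-\mathbf 1_{[0,1]}(t)\,\mathbb E[X(2)\mid\mathcal F_t]$, which is the follower's first-order condition. Consequently,

$$
\langle\tilde Hu_2,u_2\rangle=1+\mathbb E\int_0^1\frac{z(s)^2}{(2-s)^2}\,ds .
$$

Take signs $\epsilon_k$ from disjoint intervals. This cost tends to $5/4$ if the intervals shrink to $0$, and to $2$ if they shrink to $1$.

Now take any one-player matrix problem. For its quadratic part, we may set $x=0$ and $b=\sigma=0$. Let $X_k$ be its state for the control $\epsilon_k\mathbf 1_{(1,2]}$. Let $X^\circ$ be the state for the control $\mathbf 1_{(1,2]}$ when $A_2$ and $C_2$ are deleted.

The signs $\epsilon_k$ are orthonormal, so $\mathbb E[\epsilon_kX^\circ(t)]\to0$ boundedly in $t$. The difference $X_k-\epsilon_kX^\circ$ equals $X^{f_k}$, with forcing

$$
f_k=\big(A_2\mathbb E[\epsilon_kX^\circ],\ C_2\mathbb E[\epsilon_kX^\circ]\big)\to0 .
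$$

Hence the cost of $\epsilon_k\mathbf 1_{(1,2]}$ tends to the cost of $\mathbf 1_{(1,2]}$ with all mean-field terms deleted. This limit is the same for both sequences of signs. It differs from at least one of $5/4$ and $2$ by at least $3/8$. ∎

**The Proof of Proposition 4.2.** Put $t_0=T/2$. For a matrix game, Itô's formula gives $\mathcal H_1f=(Y,Z)$, where

$$
dY=-\big(A_1^\top Y+C_1^\top Z+Q_1X^f+\mathbb E[\bar Q_1]\bar X^f+\mathbb E[A_2^\top Y+C_2^\top Z]\big)dt+Z\,dW
$$

and $Y(T)=G_1X^f(T)$. This backward equation has a unique square-integrable adapted solution [13, Theorem 3.2].

Suppose that $f$ vanishes after $t_0$. On $[t_0,T]$, the triple $(X^f,Y,Z)$ then solves a homogeneous system and is determined by $\xi=X^f(t_0)$. Let $\Psi_l$ be the solution of this system for $\xi=e_l$. Let $\Psi_l^\circ$ be the corresponding solution with all expectation terms deleted.

For games of the second type, the triple equals $\sum_l\xi_l\Psi_l^\circ$. For games of the first type, $\Psi_l^\circ$ is independent of $\mathcal F_{t_0}$. Hence $(\xi_l-\mathbb E\xi_l)\Psi_l^\circ$ has mean zero and solves the full system, and the triple equals

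$$
\sum_{l=1}^n(\xi_l-\mathbb E\xi_l)\Psi_l^\circ+\sum_{l=1}^n(\mathbb E\xi_l)\Psi_l .
$$

Recall that $H_1u=\Gamma^*\mathcal H_1\Gamma u$. In both cases, for any $2n+1$ controls $u$ vanishing after $t_0$, the paths of $H_1u$ on $(t_0,T]$ are almost surely linearly dependent in $L^2(t_0,T;\mathbb R^2)$. Their Gram determinant vanishes almost surely, and this property passes to strong limits of $H_1$.

Choose deterministic orthonormal sequences $(a_j)$ supported in $[0,t_0]$ and $(a_j')$ supported in $(t_0,T]$. Take any control weights satisfying (H2), and define

$$
\mathcal L_1u=\big(2^{-j}\langle a_j+a_j',u_1\rangle\big)_{j\ge1}\in\ell^2,\qquad\mathcal L_2=0,\qquad w_1=w_2=0 .
$$

This game has input rank one, and $\mathcal L_1$ is compact. Moreover,

$$
H_1(a_j,0)=4^{-j}(a_j+a_j',0).
$$

The restrictions of these processes to $(t_0,T]$ form an infinite linearly independent family. So the game is not a limit of games of either type in any fixed dimension. ∎
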